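# The Price of Safe Expert Expansion in Prediction-powered Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prediction-powered inference by mixture of experts combines $K$ predictors to shorten a confidence interval, and it lets new predictors join without being vetted. This presumes that none of them was trained on the $n$ labelled observations. We determine how much of the guarantee survives when an unknown set of at most $s$ experts may depend on the sample in an arbitrary way. Let $\sigma_{(s)}^2$ be the residual variance of the oracle mixture after the most damaging removal of $s$ experts. Let $\Lambda$ be the smallest factor such that a valid interval for the mean has half-width $\Lambda\sigma_{(s)}/\sqrt n$ on every uncontaminated pool. We prove that $\Lambda^2\sim 2s\log(K/s^2)$ when $s\ll\sqrt K$, that $\Lambda^2\sim s$ when $\sqrt K\ll s\ll K$, and that $\Lambda^2\asymp s\log(e+K/s^2)$ for all $s\le K/4$. The upper bound holds for every nonsingular covariance among the experts and improves on the union of intervals over sub-pools by an unbounded factor. When experts actually are contaminated, estimation is harder, and its price is of order $\sqrt{s\log K}$ for $s\le K^{1-\eta}$.

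*Keywords:* Semi-supervised Inference, Data Leakage, Honest Confidence Intervals, Minimax Lower Bounds.

## 1 Introduction

In semi-supervised inference, $n$ labelled observations are accompanied by $N\gg n$ unlabelled ones. Prediction-powered inference (PPI; Angelopoulos et al., 2023) estimates $\theta_*=\mathbb EY$ by averaging a predictor over the unlabelled sample and correcting its bias on the labelled sample. Gu, Kong and Xia (2026) replace the predictor by the mixture of experts (MOE) $\sum_k\beta_kf_k$ with the smallest residual variance; see also Cowen-Breen et al. (2026). They identify three advantages. The mixture draws on the collective power of the experts, it is at least as good as the best one, and the pool can be expanded safely, with no check on whether a newcomer is trustworthy.

Their theorems treat the experts as fixed functions. The training data of a commercial model are seldom disclosed, however, and may contain the labelled sample. Song et al. (2026) document the undercoverage of PPI under such reuse. Cross-fitting (Zrnic and Candès, 2024) is unavailable when the analyst does not train the model. Variance minimization makes the problem worse: an expert that reproduces the observed labels receives all the weight, and the interval collapses to a point. We call an expert that may depend on the sample *exposed*. *How far can safe expansion and the oracle guarantee be extended when up to $s$ experts are exposed and nobody knows which?*

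The closest earlier work concerns invalid instruments and sparse mean shifts. Kang et al. (2022) take the union of the intervals obtained by discarding each candidate set of invalid instruments. Here that device can widen the interval by a factor $\sqrt{2s\log(K/s)}$, in line with the bound of Cai and Low (2004) for linear functionals on a union of convex sets. For independent Gaussian coordinates with a sparse deterministic shift, the smaller order $s\log(1+K/s^2)$ governs detection and the estimation of a sum when $s\le\sqrt K$ (Baraud, 2002; Collier et al., 2017). For arbitrary designs, the detection bound known to us is the minimum of $s\log(eK/s)$ and the square root of the dimension (Verzelen, 2012). Luo and Gao (2024) and Wang et al. (2026) study the length of honest intervals in contaminated location models. In our problem the covariance is arbitrary and estimated, and the exposed experts may react to the noise and alter the estimated covariance.

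We make three contributions. First, we widen the MOE interval by a margin computed from a penalized overidentification statistic. The interval is valid under arbitrary exposure, with a non-asymptotic bound on its coverage error. Second, we show that its width is optimal, including the leading constant, on both sides of $s=\sqrt K$. The lower bound for $s\gg\sqrt K$ uses a new pool whose experts are the edges of a layered graph. Third, we show that the union-bound order is unavoidable once exposure actually occurs.

Section 2 states the main theorem and constructs the interval. Section 3 gives the lower bounds, and Section 4 discusses what remains open. The proofs are in the Appendix.

## 2 MOE-powered Inference with Exposed Experts

### 2.1 The exposure model

Let $\mathbf f=(f_1(X),\dots,f_K(X))^\top$, and call the law of $(Y,\mathbf f)$ a *pool*. Write $\Gamma=\mathrm{Cov}(Y,\mathbf f)$ for its full covariance matrix and $\Sigma=\mathrm{Cov}(\mathbf f)$. As in Algorithm 2 of Gu et al. (2026), a procedure receives the responses $\mathbf y\in\mathbb R^n$ and the prediction matrices $\mathbf F\in\mathbb R^{n\times K}$ and $\tilde{\mathbf F}\in\mathbb R^{N\times K}$ of two independent i.i.d. samples.

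**Assumption 1.** The matrix $\Gamma$ is nonsingular. For a fixed $\kappa\ge3$, every linear combination $V$ of $Y,f_1,\dots,f_K$ satisfies $\mathbb E(V-\mathbb EV)^4\le\kappa\,\mathrm{Var}(V)^2$.

An *exposure* consists of a fixed set $S\subseteq[K]$ with $|S|\le s$ and a rule that replaces the columns $S$ of $\mathbf F$ and $\tilde{\mathbf F}$ by an arbitrary, possibly randomized, function of the data. The analyst knows $s$ but not $S$. Throughout, $1\le s\le K/4$ and $\alpha\in(0,1/3)$. The letters $c,C$ denote absolute constants.

### 2.2 The deletion oracle and its price

For $A\subseteq[K]$, let $\beta_A$ minimize $\mathrm{Var}(Y-\beta^\top\mathbf f_A)$ and let $\sigma_A^2$ be the minimum. Define
$$\sigma_{(s)}:=\max_{|S|\le s}\sigma_{S^c}.$$
Then $\sigma_{(0)}^2$ is the oracle variance of Gu et al. (2026), and $\sigma_{(s)}$ never increases when an expert is added.

No valid interval can do much better than this benchmark. Given $n$ and $N$, call an interval *valid at* a centred Gaussian pool if it has coverage at least $1-\alpha$ for every translation of $Y$ and every exposure. We write $\mathbb P_0$ for probability under the pool itself, with no exposure.

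**Lemma 1.** *If $\mathcal C$ is valid at a centred Gaussian pool, then for all $u>0$,*
$$\mathbb P_0\big(|\mathcal C|\ge 2u\sigma_{(s)}/\sqrt n\big)\ge1-2\alpha-u.$$

In particular, the best-expert guarantee is lost. If $s$ experts are excellent and the others are independent of $Y$, then $\sigma_{(s)}^2=\mathrm{Var}(Y)$.

Now fix $K$ and $s$, and let $n\to\infty$ with $N/n\to\infty$. A sequence of intervals is *safe* if its worst coverage, over all pools satisfying Assumption 1 and all exposures, has lower limit at least $1-\alpha$. The *price of safety* $\Lambda(K,s)$ is the infimum of all $L$ for which some safe sequence satisfies
$$\liminf_{n\to\infty}\ \mathbb P_0\big(|\mathcal C|\le 2L\sigma_{(s)}/\sqrt n\big)\ge1-\alpha\quad\text{for every such pool.}$$

**Theorem 1 (price of safety).** *There are constants $c_\alpha,C_\alpha>0$ such that, for all $1\le s\le K/4$,*
$$c_\alpha\, s\log(e+K/s^2)\le\Lambda(K,s)^2\le C_\alpha\, s\log(e+K/s^2).$$
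*Moreover, as $K\to\infty$,*
$$\Lambda(K,s)^2=(1+o(1))\cdot\begin{cases}2s\log(K/s^2),& s/\sqrt K\to0,\\[2pt] s,& s/\sqrt K\to\infty\ \text{ and }\ s/K\to0.\end{cases}$$

Thus the possibility of a single exposed expert costs a factor $\sqrt{2\log K}$, in addition to the loss of the most useful expert. This cost is paid even when no expert is exposed.

### 2.3 Safe confidence intervals

Let $\bar{\mathbf f}$ and $\tilde{\mathbf f}$ be the column means of $\mathbf F$ and $\tilde{\mathbf F}$, and put $D=\sqrt n(\bar{\mathbf f}-\tilde{\mathbf f})$. Let $\hat\Sigma_A,\hat\beta_A,\hat\sigma_A$ be the labelled-sample versions of $\mathrm{Cov}(\mathbf f_A),\beta_A,\sigma_A$, with divisor $n$, and let $\hat\Sigma=\hat\Sigma_{[K]}$. The MOE estimator of the sub-pool $A$ and its overidentification statistic (Hansen, 1982) are
$$\hat\theta_A=\bar Y-\hat\beta_A^\top D_A/\sqrt n,\qquad J(A)=D_A^\top\hat\Sigma_A^{-1}D_A .$$
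We also use the largest penalized drop in $J$,
$$G(A)=\max_{B\subseteq A}\big\{J(A)-J(B)-\lambda|A\setminus B|\big\}.$$
The penalty $\lambda$ and an accompanying scale $v$ are
$$(\lambda,v)=\begin{cases}\big(2\log(K/s^2),\ 6s\lambda^{3/4}\big),&K\ge e^2s^2,\\ \big(0,\ \sqrt{2K}\big),&K<e^2s^2.\end{cases}$$

**Lemma 2.** *For any data with $\hat\Sigma$ nonsingular and any $A$ with $|A^c|\le s$,*
$$n(\hat\theta_{[K]}-\hat\theta_A)^2\le\hat\sigma_A^2\,\{J([K])-J(A)\},\tag{1}$$
$$G([K])-G(A)\ \le\ J([K])-J(A)\ \le\ G([K])-G(A)+\lambda s.\tag{2}$$

Inequality (1) is the classical comparison between Hausman contrasts and overidentification statistics (Newey, 1985). Take $A$ to be the set of unexposed experts. By (1) and (2), we can bound the effect of the other experts once we can predict the unobserved value $G(A)$. The next lemma makes this possible for every covariance.

For a positive definite matrix $V$ of order at most $K$, let $G_V$ be the statistic $G$ of the full index set, computed from $D\sim\mathcal N(0,V)$ with $V$ in place of $\hat\Sigma$. Put $\mu(V)=\mathbb EG_V$.

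**Lemma 3.** *We have $\mathrm{Var}(G_V)\le v^2$. If $V_A$ is a principal submatrix that omits at most $s$ indices, then $\mu(V)\le\mu(V_A)+s$.*

Penalties of size $2\log(K/s)$ are familiar from model selection (Birgé and Massart, 2001). Our penalty is smaller, so the maximizer may discard far more than $s$ experts and $\mu(V)$ may be far larger than $\lambda s$. This does no harm, because the mean can be subtracted.

Put
$$\hat\varsigma_A^2=\frac{\hat\sigma_A^2}{n}+\frac{\hat\sigma_\emptyset^2}{N},\qquad \Delta=\frac{\kappa K^2}{\sqrt n}+K\sqrt{\frac nN}.$$

**Lemma 4.** *Suppose Assumption 1 holds, $A$ is a fixed set of unexposed experts, and $t\ge1$. Then*
$$\mathbb P\big(|G(A)-\mu(\hat\Sigma_A)|\le tv+1\big)\ge1-t^{-2}-C\Delta,$$
$$\mathbb P\big(|\hat\theta_A-\theta_*|\le2t\hat\varsigma_A\big)\ge1-2\Phi(-t)-C\Delta.$$

**Algorithm 1: Safe MOE-powered inference on the mean**

1. **Input:** $\mathbf y,\mathbf F,\tilde{\mathbf F},s,\alpha$. Set $t=\sqrt{2/\alpha}$. If $\hat\Sigma$ is singular, return $\mathbb R$.
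2. Compute the MOE estimate $\hat\theta_{[K]}$ and $\hat\sigma_{(s)}=\max_{|S|\le s}\hat\sigma_{S^c}$.
3. Compute $\hat R^2=\big[G([K])-\mu(\hat\Sigma)+(\lambda+1)s+tv+1\big]_+$.
4. **Output:**
$$\mathcal C=\hat\theta_{[K]}\pm\Big(\hat R\,\hat\sigma_{(s)}/\sqrt n+2t\sqrt{\hat\sigma_{(s)}^2/n+\hat\sigma_\emptyset^2/N}\Big).$$

**Theorem 2 (safe inference).** *Under Assumption 1 and any exposure, Algorithm 1 satisfies $\mathbb P(\theta_*\in\mathcal C)\ge1-\alpha-C\Delta$. If no expert is exposed, then with probability at least $1-\alpha/2-C\Delta$,*
$$\hat R^2\le(\lambda+1)s+2tv+2.$$

**Remark 1.** The algorithm uses no sample splitting. For fixed $\kappa$, the labelled-sample term of its coverage error is $O(K^2/\sqrt n)$. Theorem 3 of Gu et al. (2026) has $O(K^2\log n/\sqrt n)$ for their narrower interval without exposure. We have not optimized the lower-order terms of the width.

## 3 Lower Bounds

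### 3.1 From exposure to selection

Suppose one can inspect an unexposed sample and discard $s$ experts so that the rest looks like an ordinary sample with a larger mean. Exposed experts can then run this selection backwards and hide a true shift of the mean.

Fix a centred Gaussian pool. For $(U,W)\in\mathbb R\times\mathbb R^K$, which will play the role of $\sqrt n(\bar Y,\bar{\mathbf f})$, put $e_S=U-\beta_{S^c}^\top W_{S^c}$. We write $\mathrm{TV}$ for the total variation distance between laws.

**Lemma 5.** *Let $(U,W,S,\vartheta)$ be any random element with $|S|\le s$ and $\vartheta\in\mathbb R$. Let $W'\sim\mathcal N(0,\Sigma)$ and $g\sim\mathcal N(0,1)$ be independent of it and of each other. For $h>0$, define*
$$\delta_1=\mathrm{TV}\big((U,W),\mathcal N(0,\Gamma)\big),\qquad \delta_2=\mathrm{TV}\big((S,W_{S^c},e_S),(S,W'_{S^c},\vartheta+\sigma_{S^c}g)\big),$$
*and $\delta_3=\mathbb P(\vartheta<h)$. Then, for all $n$ and $N$, every interval valid at the pool satisfies*
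$$\mathbb P_0\big(|\mathcal C|\ge2h/\sqrt n\big)\ge1-2(\alpha+\delta_1+\delta_2+\delta_3).$$

The exposure used in the proof is mild. Each exposed expert reads only the labelled sample, adds one offset to its predictions on that sample, and is unchanged elsewhere.

In the next two theorems, the $o(1)$ terms do not depend on $n$, $N$, $\alpha$ or the interval.

### 3.2 Few exposed experts

Consider $K$ specialists, each of which explains its own component of the response:
$$\mathbf f\sim\mathcal N(0,I_K),\qquad Y=f_1+\dots+f_K+K^{-1/2}g_0,\tag{3}$$
where $g_0$ is an independent standard normal variable. Here $\sigma_{(s)}^2=s+1/K$.

**Theorem 3 (few exposed experts).** *If $K/s^2\to\infty$, every interval valid at the pool (3) satisfies*
$$\mathbb P_0\Big(|\mathcal C|\ge(2-o(1))\sqrt{2s\log(K/s^2)}\ \sigma_{(s)}/\sqrt n\Big)\ge1-2\alpha-o(1).$$

**Remark 2.** The proof uses the usual overlap calculation for a random sparse set (Baraud, 2002), but the constant requires offsets that depend on the data. For $s=K^\gamma$ with $1/4\le\gamma<1/2$, equal deterministic shifts already become detectable at squared size $\log(K/s^2)$ (Donoho and Jin, 2004). This is half the value that exposed experts achieve.

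**Remark 3.** On the pool (3), the estimates $\hat\theta_{S^c}$ differ, as $n\to\infty$, through sums of $s$ out of $K$ independent normal variables. The hull of the corresponding intervals therefore pays the factor $(1+o(1))\sqrt{2s\log(K/s)}$ when $s=o(K)$. At $s\asymp\sqrt K$, it is longer than the interval of Algorithm 1 by a factor of order $\sqrt{\log K}$.

### 3.3 Many exposed experts

The pool (3) cannot give the answer for $s\gg\sqrt K$, because on it the labelled-only interval pays just $O(\sqrt{K/s})$. We need many different deletions that erase the same $s$ noise directions, so that the choice among them leaves no trace, and yet give very different estimates. Such pools are easiest to specify through $\Sigma^{-1}$.

**Lemma 6.** *Let $a_1,\dots,a_K$ be linearly independent vectors in a Euclidean space $\mathcal H$, and let $\Pi_S$ be the projection onto $\mathrm{span}(a_k:k\in S)$. Let $\gamma\in\mathbb R^K$ and $\tau>0$. From independent standard normal $\zeta\in\mathcal H$ and $g_0\in\mathbb R$, define a pool by*
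$$\sum_kf_ka_k=\Pi_{[K]}\zeta,\qquad Y=\gamma^\top\mathbf f+\tau g_0.\tag{4}$$
*Let $w_S$ be the shortest solution of $\langle w,a_k\rangle=\gamma_k$, $k\in S$. Then $\mathbf f_{S^c}$ is a linear function of $(I-\Pi_S)\zeta$, and*
$$Y-\beta_{S^c}^\top\mathbf f_{S^c}=\langle w_S,\zeta\rangle+\tau g_0,\qquad\sigma_{S^c}^2=\|w_S\|^2+\tau^2.$$

**Theorem 4 (many exposed experts).** *Fix a function $Q:\mathbb R\to\mathbb R$ taking $q\ge2$ values, with $\mathbb EQ(g)^2=1$ and $r=\mathbb E[gQ(g)]>0$ for standard normal $g$. If $s\to\infty$ and $K\ge q^2s$, there are centred Gaussian pools at which every valid interval satisfies*
$$\mathbb P_0\Big(|\mathcal C|\ge(2r-o(1))\sqrt s\ \sigma_{(s)}/\sqrt n\Big)\ge1-2\alpha-o(1).$$

The sign function gives $q=2$ and $r=\sqrt{2/\pi}$. Finer quantizers bring $r$ arbitrarily close to one.

### 3.4 Accuracy under actual exposure

Algorithm 1 stays valid under exposure, but its interval may then be long. The natural benchmark in that case is $\sigma_{(2s)}$, since two competing explanations of the data may blame disjoint sets of experts. Against this benchmark the full logarithm returns.

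**Theorem 5 (actual exposure).**

*(a) There is a safe sequence $\mathcal C'$ such that, for every pool satisfying Assumption 1 and every exposure,*
$$\liminf_{n\to\infty}\mathbb P\Big(|\mathcal C'|\le9\sqrt{2\log\big(2\tbinom Ks/\alpha\big)}\ \sigma_{(2s)}/\sqrt n\Big)\ge1-\alpha.$$

*(b) Fix $\eta\in(0,1)$. There is $c_\eta>0$ such that, for all large $K$ and all $s\le K^{1-\eta}$, some Gaussian pool has the following property. For all $n,N$ and every estimator $\hat\theta$, there are a translation of $Y$ and an exposure under which*
$$\mathbb P\Big(|\hat\theta-\theta_*|\ge c_\eta\sqrt{s\log K}\ \sigma_{(2s)}/\sqrt n\Big)\ge1/3.$$

Part (a) is a variant of the union method. Intersecting it with Algorithm 1, each run at level $\alpha/2$, gives one safe interval with both length guarantees.

## 4 Discussions

The collective power of a pool survives exposure, provided that the oracle is replaced by the deletion oracle and the factor in Theorem 1 is paid. That factor is known up to constants for all $s\le K/4$. Its leading constant remains open in the boundary regimes $s\asymp\sqrt K$ and $s\asymp K$.

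Our results concern the mean and procedures that see the responses and the two prediction matrices. The experts in Theorem 3 have identity covariance, but those in Theorems 4 and 5 are nearly collinear, and a bound on the condition number might lower those prices. Finally, $\hat\sigma_{(s)}$ and, when $\lambda>0$, the statistic $G$ require searches over subsets. We do not know whether the same width can be reached in polynomial time.

## Appendix A. Proof of Lemmas and Theorems

### A.1 Proof of Lemma 2

Centre $\mathbf y$ and the columns of $\mathbf F$, and divide them by $\sqrt n$. Call the resulting vectors $y,\phi_1,\dots,\phi_K$. Let $H_A$ be the projection onto $\mathrm{span}(\phi_k:k\in A)$. The $\phi_k$ are linearly independent, so some $z$ satisfies $\langle z,\phi_k\rangle=D_k$ for all $k$. Then
$$J(A)=\|H_Az\|^2,\qquad\sqrt n(\bar Y-\hat\theta_A)=\langle H_Ay,z\rangle,\qquad\hat\sigma_A=\|y-H_Ay\|.$$
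The operator $H=H_{[K]}-H_A$ is a projection, with $\|Hy\|\le\hat\sigma_A$ and $\|Hz\|^2=J([K])-J(A)$. Since $\sqrt n(\hat\theta_A-\hat\theta_{[K]})=\langle Hy,Hz\rangle$, the Cauchy–Schwarz inequality gives (1).

For any $B\subseteq[K]$, we have $J(B)\ge J(B\cap A)$ and $|B^c|\ge|A\setminus B|$. Hence $G([K])\le J([K])-J(A)+G(A)$. Restricting the maximum in $G([K])$ to $B\subseteq A$ gives $G([K])\ge J([K])-J(A)+G(A)-\lambda s$. These two bounds are (2). ∎

### A.2 Proof of Lemma 3

Let $V$ have order $k\le K$, and write $D=V^{1/2}\xi$ with $\xi$ standard normal. As in A.1, $J(B)=\|H_B\xi\|^2$ for a projection $H_B$ of rank $|B|$. Thus $\mathbb EJ(B)=|B|$, and the claim about $\mu$ follows by taking expectations in the first inequality of (2).

If $\lambda=0$, then $G_V=\|\xi\|^2$ has variance $2k\le v^2$. Otherwise $\lambda\ge4$ and $Ke^{-\lambda/2}=s^2$. Put $P_T=I-H_{T^c}$, a projection of rank $|T|$, and define
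$$\Psi_\ell(\xi)=\max_{T\subseteq[k]}\{\|P_T\xi\|^2-\ell|T|\},$$
so that $G_V=\Psi_\lambda(\xi)$. Let $\hat T$ attain the maximum in $\Psi_\lambda$. Comparison with $T=\emptyset$ gives $\lambda|\hat T|\le\|P_{\hat T}\xi\|^2$. Hence
$$\Psi_{\lambda-2}\ge\|P_{\hat T}\xi\|^2-(\lambda-2)|\hat T|\ge\frac2\lambda\|P_{\hat T}\xi\|^2.$$
The function $\Psi_\lambda$ is locally Lipschitz, with gradient $2P_{\hat T}\xi$ almost everywhere. The Gaussian Poincaré inequality yields
$$\mathrm{Var}(\Psi_\lambda)\le4\,\mathbb E\|P_{\hat T}\xi\|^2\le2\lambda\,\mathbb E\Psi_{\lambda-2}.$$

Set $\ell=\lambda-2\ge2$ and $u=(1-1/\ell)/2\ge1/4$. The chi-square moment generating function gives
$$\mathbb Ee^{u\Psi_\ell}\le\sum_T\big\{e^{-u\ell}(1-2u)^{-1/2}\big\}^{|T|}=\big(1+\sqrt\ell\,e^{3/2-\lambda/2}\big)^k.$$
By Jensen's inequality, $\mathbb E\Psi_\ell\le4e^{3/2}\sqrt\lambda\,s^2$. Therefore $\mathrm{Var}(G_V)\le8e^{3/2}\lambda^{3/2}s^2\le v^2$. ∎

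### A.3 Proof of Lemma 4

*Step 1: a good event.* Let $R=(Y,\mathbf f_A)$, of dimension $d\le K+1$. Let $\Gamma_A$ and $\hat\Gamma_A$ be its covariance and sample covariance, and let $\Sigma_A=\mathrm{Cov}(\mathbf f_A)$. Define
$$\epsilon=\|\Gamma_A^{-1/2}\hat\Gamma_A\Gamma_A^{-1/2}-I\|,\qquad Z=\sqrt n\,\Gamma_A^{-1/2}(\bar R-\mathbb ER),\qquad\nu=\sqrt n\,\|\Sigma_A^{-1/2}(\tilde{\mathbf f}_A-\mathbb E\mathbf f_A)\|.$$
By Assumption 1, a whitened observation $R^\circ$ satisfies $\mathbb E\|R^\circ\|^4\le\kappa d^2$, and also $\mathbb E\|Z\|^4\le\kappa d^2$. The whitened sample covariance is $n^{-1}\sum_iR_i^\circ R_i^{\circ\top}-ZZ^\top/n$. Bounding the operator norm by the Frobenius norm gives $\mathbb E\epsilon^2\le4\kappa d^2/n$. Finally, $\mathbb E\nu^2\le Kn/N$.

By the Cauchy–Schwarz inequality,
$$\omega:=\epsilon(K+\|Z\|^2)+\nu(1+\|Z\|)$$
has mean at most $C\Delta$. We work on the event $\{\omega\le c\}$ for a small absolute constant $c$. It has probability at least $1-C\Delta$. On it, $(1-\epsilon)\Gamma_A\preceq\hat\Gamma_A\preceq(1+\epsilon)\Gamma_A$ with $\epsilon\le1/2$, and the same holds for all principal submatrices.

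*Step 2: the statistic $G$.* Let $J^0$ and $G^0$ be computed from $\sqrt n(\bar{\mathbf f}_A-\mathbb E\mathbf f_A)$ and $\Sigma_A$. For every $B\subseteq A$, we have $J^0(B)\le\|Z\|^2$ and
$$|J(B)-J^0(B)|\le C(\epsilon\|Z\|^2+\nu\|Z\|+\nu^2)\le C\omega.$$
Hence $|G(A)-G^0(A)|\le C\omega$.

To compare the means, couple $\mathcal N(0,\Sigma_A)$ and $\mathcal N(0,\hat\Sigma_A)$ as $\Sigma_A^{1/2}\xi$ and $\Sigma_A^{1/2}M^{1/2}\xi$, where $M=\Sigma_A^{-1/2}\hat\Sigma_A\Sigma_A^{-1/2}$. The same perturbation bound applies with $\|\xi\|$ and $\epsilon\|\xi\|$ in place of $\|Z\|$ and $\nu$. It gives $|\mu(\hat\Sigma_A)-\mu(\Sigma_A)|\le C\epsilon K\le C\omega$. For small $c$, the two errors sum to at most one.

The statistic $G^0(A)$ is a maximum of convex quadratic functions of $Z$. So the event $\{|G^0(A)-\mu(\Sigma_A)|\le tv\}$ says that $Z$ lies in the difference of two nested convex sets. By Raič (2019), the probability that $Z$ lies in a convex set differs from its standard normal value by at most
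$$(42d^{1/4}+16)\,\mathbb E\|R^\circ\|^3/\sqrt n\le C\Delta.$$
Lemma 3 and Chebyshev's inequality now give the first claim.

*Step 3: the estimator.* Put $e=Y-\beta_A^\top\mathbf f_A$. Then
$$\hat\theta_A-\theta_*=T-(\hat\beta_A-\beta_A)^\top D_A/\sqrt n,\qquad T=(\bar e-\mathbb Ee)+\beta_A^\top(\tilde{\mathbf f}_A-\mathbb E\mathbf f_A).$$
The variance of $T$ is at most $\varsigma^2:=\sigma_A^2/n+\sigma_\emptyset^2/N$. The univariate Berry–Esseen theorem gives $\mathbb P(|T|>t\varsigma)\le2\Phi(-t)+C\Delta$.

Since $e$ is uncorrelated with $\mathbf f_A$, the good event gives $\|\Sigma_A^{1/2}(\hat\beta_A-\beta_A)\|\le2\epsilon\sigma_A$. The second term in the decomposition is therefore at most $2\epsilon\sigma_A(\|Z\|+\nu)/\sqrt n\le C\omega\varsigma$ in absolute value. Also $\hat\varsigma_A^2\ge(1-\epsilon)\varsigma^2$. For small $c$ we obtain $(t+C\omega)\varsigma\le2t\hat\varsigma_A$, which proves the second claim. ∎

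### A.4 Proof of Theorem 2

Let $A=S^c$. Since $2\Phi(-t)\le t^{-2}=\alpha/2$, both events of Lemma 4 hold with probability at least $1-\alpha-C\Delta$. They involve only the unexposed columns.

Suppose they hold, and let the other columns take any values. If $\hat\Sigma$ is singular, then $\mathcal C=\mathbb R$. Otherwise Lemma 3, applied to the matrix $\hat\Sigma$, gives
$$G(A)\ge\mu(\hat\Sigma_A)-tv-1\ge\mu(\hat\Sigma)-s-tv-1.$$
By (2), $J([K])-J(A)\le\hat R^2$. By (1),
$$|\hat\theta_{[K]}-\theta_*|\le\hat R\,\hat\sigma_A/\sqrt n+2t\hat\varsigma_A.$$
As $\hat\sigma_A\le\hat\sigma_{(s)}$, we have $\theta_*\in\mathcal C$.

The bound on $\hat R$ follows from the first claim of Lemma 4 with $A=[K]$. ∎

### A.5 Proof of Lemmas 5 and 1

A Gaussian data set consists of three independent parts: the labelled means, the centred labelled rows and the unlabelled sample. A translation of $Y$, or an offset added to a column of $\mathbf F$, changes only the first part.

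Consider the following mixture of scenarios. Draw $(S,\vartheta)$ from its given law, translate $Y$ by $\vartheta/\sqrt n$, and draw the data. Let $(U^\circ,W^\circ)=\sqrt n(\bar Y,\bar{\mathbf f})$. The triple
$$\big(S,\ W^\circ_{S^c},\ U^\circ-\beta_{S^c}^\top W^\circ_{S^c}\big)$$
has the second law in the definition of $\delta_2$.

The experts in $S$ now draw a target vector from the conditional law of $W_S$ given $(S,W_{S^c},e_S)$, evaluated at this triple. They add offsets to their labelled predictions so that their scaled means equal the target. For each fixed $(S,\vartheta)$, this is a translation together with an exposure. Validity therefore gives
$$\mathbb P\big(\sup\mathcal C\ge h/\sqrt n\big)\ge1-\alpha-\delta_3$$
under the mixture.

The reported means are obtained from the triple by a Markov kernel. The same kernel sends the first law in $\delta_2$ to the law of $(U,W)$. So the law of the reported means is within $\delta_1+\delta_2$ of $\mathcal N(0,\Gamma)$. The other two parts of the data remain independent of the means and have their $\mathbb P_0$ law. Hence
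$$\mathbb P_0\big(\sup\mathcal C\ge h/\sqrt n\big)\ge1-\alpha-\delta_1-\delta_2-\delta_3.$$
Replacing $(U,W,\vartheta)$ by its negative gives the same bound for $\{\inf\mathcal C\le-h/\sqrt n\}$. This proves Lemma 5.

For Lemma 1, take $(U,W)\sim\mathcal N(0,\Gamma)$, a fixed $S$ attaining $\sigma_{(s)}$, and $\vartheta=h=u\sigma_{(s)}$. Then $\delta_1=\delta_3=0$ and $\delta_2=\mathrm{TV}(\mathcal N(0,1),\mathcal N(u,1))\le u/2$. ∎

### A.6 Proof of Theorem 3

Put $M=\sqrt{2\log(K/s^2)}$, which tends to infinity. Draw independently a uniform $s$-subset $S$, a variable $V$ uniform on $[M-2-\sqrt M,\,M-2]$, and variables $V_k$ uniform on $[0,1]$. Set $W_k=V+V_k$ for $k\in S$, and let the other $W_k$ be independent standard normal. Set $U=\sum_kW_k+K^{-1/2}g_0$ and
$$\vartheta=e_S=sV+\sum_{k\in S}V_k+K^{-1/2}g_0.$$
We bound the three terms of Lemma 5.

The law of $U$ given $W$ is the same as under $\mathcal N(0,\Gamma)$, so $\delta_1$ depends only on $W$. Let $\varphi$ be the standard normal density, and put
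$$m=\int_V^{V+1}\frac{dx}{\varphi(x)}\le\sqrt{2\pi}\,e^{(M-1)^2/2}.$$
Condition on $V$, and let $S'$ be an independent copy of $S$. The chi-square divergence of $W$ from $\mathcal N(0,I_K)$ satisfies
$$1+\chi^2=\mathbb E\,m^{|S\cap S'|}\le\sum_{j=0}^s\binom sj(m-1)^j\Big(\frac sK\Big)^j\le\exp\Big(\frac{s^2m}K\Big).$$
Since $s^2m/K\le\sqrt{2\pi}\,e^{1/2-M}$, we get $\delta_1\to0$.

Given $S$, the vector $W_{S^c}$ is standard normal and independent of $e_S$. The variable $e_S$ has an independent summand that is uniform on an interval of length $s\sqrt M$. Hence $\delta_2\le\sigma_{(s)}\mathbb E|g|/(s\sqrt M)\to0$.

With $h=s(M-3-\sqrt M)$, we have $\delta_3\le\Phi(-\sqrt K)\to0$. Finally, $h/\sigma_{(s)}=(1-o(1))M\sqrt s$, and Lemma 5 gives the result. ∎

### A.7 Proof of Lemma 6

Applying $I-\Pi_S$ to (4) gives
$$(\Pi_{[K]}-\Pi_S)\zeta=\sum_{k\notin S}f_k\,(I-\Pi_S)a_k.$$
The vectors on the right are linearly independent. So $\mathbf f_{S^c}$ and $(\Pi_{[K]}-\Pi_S)\zeta$ are linear functions of each other. Next,
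$$\gamma^\top\mathbf f=\langle w_{[K]},\zeta\rangle=\langle\Pi_Sw_{[K]},\zeta\rangle+\langle w_{[K]},(\Pi_{[K]}-\Pi_S)\zeta\rangle.$$
The first summand is independent of $\mathbf f_{S^c}$, and the second is linear in $\mathbf f_{S^c}$. The vector $\Pi_Sw_{[K]}$ solves the equations indexed by $S$ and lies in the range of $\Pi_S$, so it equals $w_S$. ∎

### A.8 Proof of Theorem 4

*Step 1: the pool.* Let $\mathcal X$ be the range of $Q$. Form a graph with a source, a sink and inner nodes $(i,x)$ for $1\le i\le s-1$ and $x\in\mathcal X$. Join the source to every node of level $1$, every node of level $i$ to every node of level $i+1$, and every node of level $s-1$ to the sink. There are $2q+(s-2)q^2\le K$ edges, and each edge is an expert. The shortest source–sink paths have $s$ edges and are indexed by $x\in\mathcal X^{s-1}$. We call them simply paths.

Let $\mathcal H$ have an orthonormal basis consisting of $\mathbf u_0,\dots,\mathbf u_{s-1}$, one vector $\mathbf p_\ell$ for each inner node, and one vector $\mathbf n_k$ for each expert. Let $\mathcal H_0=\mathrm{span}(\mathbf u_0,\dots,\mathbf u_{s-1})$. For a small $\epsilon>0$, put
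$$B_{(i,x)}=\mathbf u_i-x\mathbf u_0+\epsilon\mathbf p_{(i,x)},\qquad B_{\rm source}=B_{\rm sink}=0.$$
For an edge $k$ from $\ell$ to $\ell'$, set
$$a_k=B_{\ell'}-B_\ell+\epsilon^2c_k\mathbf u_0+\epsilon^3\mathbf n_k,\qquad\gamma_k=\epsilon^2s\,\mathbb 1\{\ell=\text{source}\}.$$
Here $c_k=(1+x^2)/2$ if $\ell'=(i,x)$, and $c_k=1$ if $\ell'$ is the sink. Each remaining expert has $a_k=\mathbf n_k$ and $\gamma_k=0$. The vectors $\mathbf n_k$ make the $a_k$ linearly independent. We use the pool (4) with $\tau=1$.

*Step 2: the deletion variances.* In this step $s$ and $K$ are fixed and $\epsilon\to0$.

Suppose $|S|\le s$ and $S$ is not a path. Then the edges of $S$, taken as undirected, do not connect the source to the sink. Let $\mathcal V$ be the set of inner nodes in the component of the source, and let $w=\epsilon s\sum_{\ell\in\mathcal V}\mathbf p_\ell$. An edge of $S$ that leaves the source ends in $\mathcal V$. Every other edge of $S$ has both ends in $\mathcal V$ or neither. So $\langle w,a_k\rangle=\gamma_k$ for all $k\in S$, and $w_S\to0$.

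Suppose next that $S$ is the path $x$. Put $\bar x=\mathbf u_0+\sum_ix_i\mathbf u_i$, so that $\sum_{k\in S}c_k=(s+\|\bar x\|^2)/2$. Replace the $s$ equations for $w_S$ by their partial sums along the path, and divide the last one by $\epsilon^2$. The $B_\ell$ telescope, and the system converges to
$$\langle w,\mathbf u_i-x_i\mathbf u_0\rangle=0\quad(1\le i<s),\qquad\tfrac12(s+\|\bar x\|^2)\langle w,\mathbf u_0\rangle=s.$$
The limiting coefficient vectors form a basis of $\mathcal H_0$. Consequently $\Pi_S$ converges to the projection onto $\mathcal H_0$, *whichever path is deleted*, and
$$w_S\to w_x:=\frac{2s}{s+\|\bar x\|^2}\,\bar x.$$
The arithmetic–geometric mean inequality gives $\|w_x\|\le\sqrt s$. Thus $\sigma_{(s)}^2\le s+2$ for small $\epsilon$. For each path $S$, choose an orthogonal map $O_S$ that takes $\mathcal H_0$ onto the range of $\Pi_S$, with $O_S\to I$.

*Step 3: selecting a path.* Draw independently standard normal vectors $\xi',\xi''\in\mathcal H_0$ and $\zeta^\perp\in\mathcal H_0^\perp$, a standard normal $g_0$, and $\rho$ uniform on $[1-2s^{-1/4},\,1-s^{-1/4}]$. Let $S$ be the path with $x_i=Q(\langle\xi',\mathbf u_i\rangle)$, and put
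$$\xi=\rho\xi'+\sqrt{1-\rho^2}\,\xi''.$$
Let $(U,W)$ be the value of $(Y,\mathbf f)$ in (4) at $g_0$ and $\zeta=O_S(\xi+\zeta^\perp)$. Take $\vartheta=e_S$.

The vector $\xi+\zeta^\perp$ is exactly standard normal, and it has a density given each of the finitely many values of $S$. Rotations act continuously on $L^1$, so $\delta_1\to0$ as $\epsilon\to0$. Write $w'=O_S^\top w_S\in\mathcal H_0$. Fix $\epsilon$ so small that $\delta_1\le1/s$, $\sigma_{(s)}^2\le s+2$, and $\|w'-w_x\|\le1$ for every path.

By Lemma 6, $W_{S^c}$ is a function of $O_S\zeta^\perp$, which is standard normal on the orthogonal complement of the range of $\Pi_S$. Given $S$, the vector $W_{S^c}$ therefore has the law of $W'_{S^c}$ and is independent of
$$e_S=\psi(\rho):=\rho A_1+\sqrt{1-\rho^2}\,A_2+g_0,\qquad A_1=\langle w',\xi'\rangle,\quad A_2=\langle w',\xi''\rangle.$$
Hence $\delta_2=\mathrm{TV}\big((S,e_S),(S,e_S+\sigma_{S^c}g)\big)$.

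*Step 4: letting $s\to\infty$.* The law of large numbers gives $\|\bar x\|^2/s\to1$ and $A_1/s\to r$ in probability. Also $A_2=O_p(\sqrt s)$. So $e_S/s\to r$ in probability, and $\delta_3\to0$ for some $h=(r-o(1))s$.

Condition on $(\xi',\xi'',g_0,g)$, which determines $S$. With probability tending to one, $A_1\ge rs/2$ and $|A_2|\le s^{3/4}$. In that case the derivative
$$\psi'(\rho)=A_1-\rho A_2/\sqrt{1-\rho^2}$$
is monotone and at least $rs/2-s^{7/8}\ge rs/4$ for large $s$. So $\psi(\rho)$ has a density that is monotone on an interval and bounded by $4/(rs^{3/4})$. Translating such a density by $y$ moves it by at most $4|y|/(rs^{3/4})$ in total variation. Therefore
$$\delta_2\le o(1)+4\sqrt{s+2}/(rs^{3/4})\to0.$$
Since $h/\sigma_{(s)}\ge(r-o(1))\sqrt s$, Lemma 5 completes the proof. ∎

### A.9 Proof of Theorem 1

By Theorem 2, Algorithm 1 is safe. For a fixed pool without exposure, $\hat\sigma_{(s)}\to\sigma_{(s)}$ and $n\hat\sigma_\emptyset^2/N\to0$ in probability. Hence
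$$\Lambda(K,s)\le2t+\sqrt{(\lambda+1)s+2tv+2}.$$
In both cases of its definition, $v\le C(\lambda+1)s$. Moreover, $v=o(\lambda s)$ if $s/\sqrt K\to0$, and $v=o(s)$ if $s/\sqrt K\to\infty$. This proves all the upper bounds.

For the lower bounds, fix $\alpha'\in(\alpha,1/3)$. For large $n$, a safe sequence is valid with $\alpha'$ in place of $\alpha$ at every centred Gaussian pool. If, at one such pool, its length is at least $2L\sigma_{(s)}/\sqrt n$ with probability at least some constant greater than $\alpha$, then it cannot achieve a factor below $L$.

Since $1-2\alpha'>\alpha$, Theorem 3 gives the first asymptotic lower bound. Theorem 4, with $r$ arbitrarily close to one, gives the second.

It remains to prove the uniform lower bound. Theorem 3 gives it when $K/s^2$ exceeds a constant depending on $\alpha$. Otherwise the logarithm is bounded, and Theorem 4 with $q=2$ gives it when $s$ exceeds a constant. In the remaining cases $s\log(e+K/s^2)$ is bounded, and Lemma 1 with $u=1-3\alpha'$ suffices. ∎

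### A.10 Proof of Theorem 5

*Part (a).* Put $t'=\sqrt{2\log(2\binom Ks/\alpha)}$ and $I_B=\hat\theta_B\pm2t'\hat\varsigma_B$, with $I_B=\mathbb R$ if $\hat\Sigma_B$ is singular. Let $\mathcal C'$ be the convex hull of
$$\bigcup_{|T|=s}\ \bigcap_{|T'|=s}I_{(T\cup T')^c}.$$
Enlarge $S$ to size exactly $s$. By Lemma 4, with probability at least $1-\alpha-C\binom Ks\Delta$, all the intervals $I_{(S\cup T)^c}$ with $|T|=s$ contain $\theta_*$. On this event, the choice $T=S$ shows that $\theta_*\in\mathcal C'$. The choice $T'=S$ shows that every point of the union lies in one of these intervals. Hence $|\mathcal C'|\le8t'\max_T\hat\varsigma_{(S\cup T)^c}$. Consistency of the sample covariance of the unexposed columns gives the claim.

*Part (b), Step 1: two distant sets that noise makes indistinguishable.* We use two cosets of a linear code, as in wiretap coding (Wyner, 1975). Let $m=\lfloor\log_2(K/2s)\rfloor$, which is at least $(\eta/2)\log_2K$ for large $K$.

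A Hamming ball of radius $m/10$ in $\mathbb F_2^m$ has at most $2^{0.47m}$ points. For large $m$, a random subspace of dimension $\lceil m/2\rceil$ therefore has, with positive probability, no nonzero word of weight at most $m/10$. Fix such a subspace $L^\perp$. Its dual $L$ has at most $2^{m/2}$ words, so some coset $L+z$ is at distance more than $m/10$ from $L$.

Define $b$ by $2b=2^{-10(1+4/\eta)}$. Map each word $y$ to $(b(-1)^{y_j})_{j\le m}$, and call the images of the two cosets $\mathcal G_0$ and $\mathcal G_1$. Their squared distance is at least $0.4b^2m$.

Let $M_0$, $M_1$ and $M$ be the laws of a uniform point of $\mathcal G_0$, $\mathcal G_1$ and $\{\pm b\}^m$, respectively, plus standard normal noise. Averaging $\prod_j\{1+(-1)^{y_j}\tanh(bx_j)\}$ over a coset gives
$$\frac{dM_i}{dM}(x)=1+\sum_{u\in L^\perp\setminus\{0\}}\pm\prod_{j:u_j=1}\tanh(bx_j).$$
Under $M$ the coordinates are independent and $\mathbb E|\tanh(bx_j)|\le2b$. Hence
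$$\mathrm{TV}(M_0,M_1)\le2^m(2b)^{m/10}=2^{-4m/\eta}\le K^{-2}.$$

*Step 2: the pool.* Let $\mathcal H$ be the orthogonal sum of $s$ copies of $\mathbb R^m$ and the span of orthonormal vectors $\mathbf p_1,\dots,\mathbf p_{2s-1},\mathbf n_1,\dots,\mathbf n_K$. Put $\mathbf p_0=\mathbf p_{2s}=0$.

Arrange experts in $2s$ layers. For $i\le s$, layer $i$ has one expert for each point $\mathbf d_k$ of $\mathcal G_0$, and layer $s+i$ has one for each point $\mathbf d_k$ of $-\mathcal G_1$. Both sets are placed in the $i$th copy of $\mathbb R^m$. For an expert $k$ in layer $i\le2s$, set
$$a_k=\mathbf p_i-\mathbf p_{i-1}+\epsilon\mathbf d_k+\epsilon^2\mathbf n_k,\qquad\gamma_k=\epsilon\,\mathbb 1\{i=1\}.$$
This uses at most $2s2^m\le K$ experts. Define the remaining ones as in A.8, and take $\tau=\epsilon$.

Let $|T|\le2s$. If $T$ misses layer $j$, then $\epsilon(\mathbf p_1+\dots+\mathbf p_{j-1})$ solves the equations for $w_T$, so $w_T\to0$ as $\epsilon\to0$. Otherwise $T$ has exactly one expert in each layer. The partial-sum argument of A.8 then gives
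$$\|w_T\|\to\Big\|\sum_{k\in T}\mathbf d_k\Big\|^{-1}\le(0.4b^2ms)^{-1/2}.$$
For small $\epsilon$, Lemma 6 therefore yields $\sigma_{(2s)}\le2/(b\sqrt{ms})$.

*Step 3: two scenarios.* In the first scenario, $\theta_*=1/\sqrt n$, and one uniformly chosen expert in each of the first $s$ layers adds $1/(\epsilon\sqrt n)$ to its labelled predictions. In the second, $\theta_*=0$, and one uniformly chosen expert in each of the last $s$ layers subtracts the same amount. The choices are independent across layers.

Let $(U,W)$ be the reported scaled means. In both scenarios $U-\gamma^\top W=\tau g_0$, which is independent of $W$. Also $\sum_kW_ka_k$ is the image under $\Pi_{[K]}$ of
$$\zeta+\epsilon^{-1}\mathbf p_s+\mathbf d\pm\epsilon\sum_{k\in S}\mathbf n_k,$$
where $\mathbf d$ is uniform on $\mathcal G_0^s$ in the first scenario and on $\mathcal G_1^s$ in the second. As in A.5, the rest of the data is independent of the means and has the same law in both scenarios. So the two data laws are within $sK^{-2}+\epsilon\sqrt s\le1/3$ in total variation, for large $K$ and small $\epsilon$.

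It follows that, in one scenario and for some fixed $S$, the estimator errs by at least $1/(2\sqrt n)$ with probability at least $1/3$. By Step 2,
$$\frac12\ge\frac b4\sqrt{ms}\,\sigma_{(2s)}\ge c_\eta\sqrt{s\log K}\,\sigma_{(2s)},$$
which completes the proof. ∎
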